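\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\R{\mathbb{R}} \def\ii{\mathrm{i}}
\def\vx{\mathbf{x}} \def\vy{\mathbf{y}} \def\vz{\mathbf{z}}
\def\vu{\mathbf{u}} \def\vv{\mathbf{v}} \def\vp{\mathbf{p}}
\def\vq{\mathbf{q}} \def\vg{\mathbf{g}} \def\vh{\mathbf{h}}
\def\vd{\mathbf{d}} \def\vb{\mathbf{b}} \def\vr{\mathbf{r}}
\def\ve{\mathbf{e}} \def\vP{\mathbf{P}} \def\vI{\mathbf{I}}
\def\vJ{\mathbf{J}} \def\vB{\mathbf{B}}
\def\GW{\Gamma^{\mathrm W}_k(\alpha)}
\def\GS{\Gamma^{\star}_k(\alpha)}
\def\GC{\Gamma^{\mathrm{conv}}_k(\alpha)}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\df}{def}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

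\title{Sharp Step Sizes and Last-Iterate Rates\\ for LookAhead in Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LookAhead (LA) stabilizes gradient play by taking $k$ gradient steps and then moving a fraction $\alpha$ of the way to the point reached. Sanyal, Sidahmed, Burkholz and Chavdarova (2026) state that LA converges on all monotone Lipschitz operators whenever it is stable on bilinear games, with an $O(1/T)$ rate for the average iterate. This statement fails for some $(k,\alpha)$, and its proof does not apply to nonlinear operators. We correct it and strengthen it. For every $k\ge2$ and $\alpha<1-1/k$ we give an explicit range of convergent step sizes, optimal up to an absolute factor. For every fixed $\alpha$ and all large $k$ we determine the exact range: LA converges on the whole class if and only if the step size is strictly below the bilinear threshold. In both ranges the gap of the average iterate is $O(1/T)$, and the operator norm at the \emph{last} iterate is $O(1/\sqrt T)$. The latter bound is dimension-free and tight.
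\end{abstract}

\section{Introduction}

Convex--concave saddle-point problems and monotone games ask for a zero of a monotone operator $F$. Gradient descent (GD) can spiral away from such a zero. \emph{LookAhead} (LA) is an inexpensive remedy \citep{zhang,taming}: it runs $k$ steps of GD with step size $\gamma$ and interpolates, with weight $\alpha$, between the first and last points.

\citet{source} analyze LA through the modes of bilinear games. They define the largest value $\GS$ of $\gamma L$ at which no bilinear mode grows. Their main theorem asserts that, for $\alpha<1-1/k$ and $\gamma L\le\GS$, LA converges on every $C^1$ monotone $L$-Lipschitz operator, and that the gap of the average iterate is $O(1/T)$.

This assertion cannot hold in full. For $k=2$ and $\alpha=1/8$ the threshold is $\sqrt{12}$. Yet with $F(\vz)=L\vz$ and $\gamma L=3$, each LA step multiplies $\vz$ by $11/8$. The proof also leaves small step sizes unsettled. It replaces a product of $k$ different averaged Jacobians by a power of one of them, and it uses a Cauchy--Schwarz lower bound on a remainder as an upper bound. We therefore ask:
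\begin{center}
\emph{(1) For which step sizes does LA converge on all monotone Lipschitz operators?\\
(2) How fast does its last iterate converge?}
\end{center}

Our answer to (1) applies Fourier analysis to the $k$ gradients of one cycle, which requires no linearization. Our answer to (2) shows that LA follows a relaxed proximal point trajectory for all time.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=0em]
\item For every $k\ge2$ and $\alpha<1-1/k$, LA converges when $\gamma L$ is less than
\begin{equation}\label{eq:GW}
\GW:=\left(\frac1{2\sin(\pi/k)}+\sqrt{\frac{k^2-1}{12\,((1-\alpha)k-1)}}\right)^{-1}.
\end{equation}
This is always within a factor $7$ of the true threshold, and the ratio tends to $1$ as $(1-\alpha)k\to\infty$ (Theorems~\ref{thm:conv} and~\ref{thm:sharp}).
\item If $\alpha^2(1-\alpha)k$ exceeds an absolute constant, LA converges on the whole class \emph{if and only if} $\gamma L<\GS$ (Theorems~\ref{thm:conv} and~\ref{thm:sharp}).
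\item In both ranges, the last iterate satisfies $\|F(\vz_T)\|=O(L\|\vz_0-\vz^\star\|/\sqrt T)$, and this order is optimal for LA (Theorems~\ref{thm:last} and~\ref{thm:sharp}). We assume neither differentiability nor normal Jacobians.
\end{enumerate}

\noindent\textbf{Additional insights.} The analysis also shows that:
\begin{itemize}[leftmargin=*,itemsep=0em]
\item no choice of $(k,\alpha,\gamma)$ makes the LA map nonexpansive on the whole class (Proposition~\ref{prop:exp});
\item the condition $\alpha<1-1/k$ is the classical requirement that the proximal point method be relaxed by a factor less than $2$.
\end{itemize}

\paragraph{Related works.}
\citet{taming} and \citet{ha} study LA locally and on bilinear games. Apart from \citet{source}, the closest work is that of \citet{pethick}. With GD as base optimizer, they prove global convergence for $k=2$ on a cohypomonotone class that contains ours, and for general $k$ on cocoercive operators. They also treat extragradient as base optimizer. Their last-iterate rates concern proximal schemes. We know of no earlier last-iterate rate for LA with GD on monotone Lipschitz operators, even for $k=2$.

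For extragradient, \citet{gorbunov} and \citet{cai} obtain the rate $O(1/\sqrt T)$ by showing that the residual never increases. \citet{golowich} give the matching lower bound for stationary methods. Time-varying anchoring is faster \citep{yoon}, but it is a different algorithm. \citet{mokhtari} view explicit methods as approximate proximal steps. Our comparison is between entire trajectories, and it bounds the growth of the residual by a constant factor.

We borrow several tools. Lemma~\ref{lem:W} adapts to open arcs the lower bounds on periods of Lipschitz systems \citep{yorke,bfm}, using the discrete Wirtinger inequality \citep{ftt}. Lemma~\ref{lem:exact} is a quadratic certificate in the spirit of \citet{drori} and \citet{lessard}, and we construct its multipliers as stresses, as in rigidity theory \citep{connelly}. Lemma~\ref{lem:affine} is known from the theory of enlargements \citep{bss,ms}.

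\section{Preliminaries}

\noindent\textbf{Notation.} Vectors are bold, norms are Euclidean, and $\ii=\sqrt{-1}$. Throughout, $k\ge2$, $0<\alpha<1-1/k$ and $\gamma,L>0$.

\begin{definition}[Problem class]
$\mathcal M_L$ consists of the operators $F\colon\R^d\to\R^d$, in any dimension $d$, that have a zero $\vz^\star$ and satisfy, for all $\vz,\vz'$,
\[
\ip{F(\vz)-F(\vz')}{\vz-\vz'}\ge0,\qquad \|F(\vz)-F(\vz')\|\le L\|\vz-\vz'\|.
\]
\end{definition}

\begin{definition}[Restricted gap]
For a compact set $\mathcal B\ni\vz^\star$, let $\mathcal G_{\mathcal B}(\vz)=\max_{\vu\in\mathcal B}\ip{F(\vu)}{\vz-\vu}$. If $F=(\nabla_xf,-\nabla_yf)$ for a convex--concave $f$, then $\mathcal G_{\mathcal B}(\vx,\vy)$ may instead denote the primal--dual gap $\max_{(\vx',\vy')\in\mathcal B}[f(\vx,\vy')-f(\vx',\vy)]$. Our results hold for both.
\end{definition}

\paragraph{Optimization method.}
LA generates \emph{anchors} $\vz_t$ and \emph{base iterates} $\vz_{t,j}$ by
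\begin{equation}\tag{LA}
\vz_{t,0}=\vz_t,\qquad \vz_{t,j+1}=\vz_{t,j}-\gamma F(\vz_{t,j}),\qquad \vz_{t+1}=(1-\alpha)\vz_t+\alpha\vz_{t,k}.
\end{equation}
The \emph{average iterate} is $\bar\vz_T=\frac1{kT}\sum_{t<T}\sum_{j<k}\vz_{t,j}$. The \emph{true threshold} $\GC$ is the supremum of the values $\gamma L$ for which $\vz_t$ converges to a zero of $F$ for all $F\in\mathcal M_L$ and all $\vz_0$.

\paragraph{Modes.}
Identify $\R^2$ with $\mathbb C$. For $p\ge0$, the quadratic game
\begin{equation}\label{eq:QG}\tag{QG}
f(x,y)=\tfrac p2(x^2-y^2)-qxy
\end{equation}
has the monotone operator $F(z)=(p+\ii q)z$. It is bilinear when $p=0$. If $\gamma F(z)=\ii cz$, one LA step multiplies $z$ by $\mu_k(c;\alpha)=1-\alpha+\alpha w$, where $w=(1-\ii c)^k$. We have
\begin{equation}\label{eq:mu}
|\mu_k(c;\alpha)|^2=1+\alpha\big(|w|^2-1-(1-\alpha)|1-w|^2\big).
\end{equation}
The \emph{bilinear threshold} of \citet{source} is
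\[
\GS=\sup\{\Gamma\ge0:\ |\mu_k(c;\alpha)|\le1\text{ for all }c\in[0,\Gamma]\}.
\]
It is finite, and $|\mu_k(\GS;\alpha)|=1$ by continuity.

\section{Nonlinear Stability Analysis: LA for Monotone Games}\label{sec:main}

We first show that nonexpansiveness of the LA map cannot be the basis of a convergence proof. Full proofs for this section are in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:exp}
For all $k,\alpha,\gamma,L$ there is a smooth, strongly monotone $F\in\mathcal M_L$ on $\R^2$ for which the map $\vz_t\mapsto\vz_{t+1}$ is not nonexpansive.
\end{proposition}

We work instead with the gradients of one cycle. For vectors $\vg_0,\dots,\vg_{k-1}$, put
\[
S(\vg)=\sum_{j<k}\vg_j,\qquad X_j(\vg)=-\sum_{l<j}\vg_l,\qquad R(\vg)=\sum_{j<k}\|\vg_j\|^2-(1-\alpha)\|S(\vg)\|^2 .
\]
Expanding the squares gives, for every $\vd$, an identity also used by \citet{source}:
\begin{equation}\label{eq:energy}
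\|\vd-\alpha S(\vg)\|^2=\|\vd\|^2-2\alpha\sum_{j<k}\ip{\vg_j}{\vd+X_j(\vg)}+\alpha R(\vg).
\end{equation}
The task is to bound $R$ from above. To reach the exact threshold we add two gradients $\vg_-,\vg_+$, taken at the resolvents of the old and new anchors. They appear only in the analysis.

\begin{definition}[Certified step size]
Let $I=\{0,\dots,k-1\}\cup\{-,+\}$, and let $E$ be the set of all two-element subsets of $I$ except $\{-,+\}$. A \emph{pattern} is a family $\vg=(\vg_i)_{i\in I}$ in a Euclidean space, with $\|\vg\|^2=\sum_i\|\vg_i\|^2$. Given $c,\lambda>0$ and $\beta\ge0$, set
\begin{gather*}
X_-(\vg)=-\lambda\vg_-,\qquad X_+(\vg)=-\alpha S(\vg)-\lambda\vg_+,\\
\Psi(\vg)=R(\vg)+\beta\big(\|\vg_+\|^2-\|\vg_-\|^2\big),\\
\df(\vg)=\max_{\{i,j\}\in E}\max\big\{0,\ \|\vg_i-\vg_j\|-c\|X_i(\vg)-X_j(\vg)\|\big\}.
\end{gather*}
We call $\df(\vg)$ the \emph{defect}. The number $c$ is \emph{certified} if there are $\lambda\in(0,\frac1{2c}]$ and $\beta\in[0,\frac1{\alpha c^2}]$ such that $\Psi(\vg)<0$ for every nonzero pattern with zero defect.
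\end{definition}

\begin{lemma}\label{lem:W}
Every $c\in(0,\GW)$ is certified, with $\beta=0$. Moreover, $\GW\le\GS$.
\end{lemma}

\noindent\emph{Proof sketch.} The positions $X_j$ are a linear drift plus a periodic sequence. Wirtinger's inequality bounds the periodic part by the variance of the gradients. The Lipschitz condition then bounds that variance by the mean gradient, which gives $R<0$.

\begin{lemma}\label{lem:exact}
There is an absolute constant $K_0$ such that, if $\alpha^2(1-\alpha)k\ge K_0$, every $c\in(0,\GS)$ is certified.
\end{lemma}

\noindent\emph{Proof sketch.} At $c=\GS$ we combine $-\Psi$ with the Lipschitz inequalities. We choose positive multipliers so that the critical bilinear mode lies exactly in the kernel of the resulting quadratic form. Wirtinger's inequality for the higher frequencies makes the form positive on a complement of that mode.

\medskip
\noindent\emph{Interpretation.} For large $(1-\alpha)k$, both thresholds are close to $2\pi/k$. A cycle may last almost one full turn of the fastest rotation, because no nonlinear trajectory can close up sooner.

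\subsection{LA convergence}

\begin{theorem}\label{thm:conv}
Let $F\in\mathcal M_L$, and assume one of the following:
\begin{enumerate}[label=\textup{(\Alph*)},itemsep=0em]
\item $\gamma L<\GW$;
\item $\alpha^2(1-\alpha)k\ge K_0$ and $\gamma L<\GS$.
\end{enumerate}
Then $\vz_t$ converges to a zero of $F$, and for all $T\ge1$,
\[
\mathcal G_{\mathcal B}(\bar\vz_T)\le\frac{\max_{\vu\in\mathcal B}\|\vz_0-\vu\|^2}{\alpha k\gamma\,T}.
\]
\end{theorem}

\noindent\emph{Proof sketch.} The gradients of each cycle form a pattern with zero defect. By \eqref{eq:energy}, $\|\vz_t-\vz^\star\|^2+\alpha\beta\|\vg_-\|^2$ is then a Lyapunov function, and the gap bound follows by telescoping.

\subsection{Last-iterate convergence}

\begin{theorem}\label{thm:last}
Under the assumptions of Theorem~\ref{thm:conv}, there is a constant $C$, depending only on $(k,\alpha,\gamma L)$, with the following properties.
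\begin{enumerate}[label=\textup{(\roman*)},itemsep=0em]
\item Let $\tilde\vp_0=\vz_0$ and $\tilde\vp_{t+1}=\tilde\vp_t+\frac{2\alpha k}{k-1}\big[(\vI+\frac{k-1}2\gamma F)^{-1}(\tilde\vp_t)-\tilde\vp_t\big]$. Then $\|\vz_t-\tilde\vp_t\|\le C\gamma\|F(\vz_0)\|$ for all $t$.
\item $\|F(\vz_t)\|\le C\|F(\vz_s)\|$ for all $t\ge s$.
\item For all $T\ge0$,
\[
\|F(\vz_T)\|\le\frac{CL\|\vz_0-\vz^\star\|}{\sqrt{T+1}}.
\]
For each fixed $F$ and $\vz_0$, also $\|F(\vz_T)\|=o(1/\sqrt T)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.} We apply \eqref{eq:energy} to the difference between LA and a relaxed proximal point trajectory \citep{eckstein}. The gradient differences need not obey the Lipschitz inequalities. We bound their defect by mixing each base iterate with reference points $n$ steps ahead and $n$ steps behind. For large $n$, monotonicity absorbs the defect. The other errors either telescope or are bounded by the decrease of the reference residual.

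\section{Lower Bounds: Quadratic Game Case Study}\label{sec:lower}

Two-dimensional games show that these results are sharp. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0em]
\item If $\gamma L\ge\min\{\GS,\,2\sin(\pi/k)\}$, then LA fails to converge to a zero on some game \eqref{eq:QG} in $\mathcal M_L$. Hence, if $\alpha^2(1-\alpha)k\ge K_0$, LA converges on all of $\mathcal M_L$ if and only if $\gamma L<\GS$.
\item For all $(k,\alpha)$ we have $1\le\GC/\GW\le7$. The ratio tends to $1$ as $(1-\alpha)k\to\infty$.
\item There is $c_0=c_0(k,\alpha,\gamma L)>0$ such that, for every sufficiently large $T$, some bilinear game in $\mathcal M_L$ has $\|F(\vz_T)\|\ge c_0L\|\vz_0-\vz^\star\|/\sqrt T$ for all $\vz_0$.
\end{enumerate}
\end{theorem}

\noindent\emph{Interpretation.} The obstruction $2\sin(\pi/k)$ comes from a strongly monotone game on which GD has period $k$, so bilinear modes do not detect it. For example, $\Gamma_2^\star(\alpha)=\sqrt{2(1-2\alpha)/\alpha}$ exceeds it whenever $\alpha<1/4$. The games in (i) have normal, invertible Jacobians, so they also meet the standing assumptions of \citet{source}. For the LA baseline $k=40$, $\alpha=1/2$ used in their experiments, $\GW\approx0.11$ and $\GS\approx0.13$. Part (iii) is an instance of the lower bound of \citet{golowich}.

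\section{Discussion}

For fixed $\alpha$ and long cycles, bilinear games determine exactly which step sizes are safe on all monotone Lipschitz problems. This vindicates the modal threshold in that regime, with its endpoint removed. For every $(k,\alpha)$, formula \eqref{eq:GW} gives a safe step size from $L$ alone. In both cases the last iterate of LA has the same order of convergence as that of extragradient.

The results have three limits. First, we do not compute $K_0$ or $C$. Second, when $\alpha^2(1-\alpha)k<K_0$, we determine the threshold only up to a constant factor. Third, our gap bound averages the base iterates, whereas \citet{source} average all the anchors. We obtain $O(1/T)$ for the average of the latter half of the anchors (Appendix~\ref{app:last}), but not for their full average. Constraints and stochastic gradients are natural next cases.

\appendix

\section{Missing Proofs of the Convergence Results}\label{app:upper}

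\paragraph{Setup.}
We write $G=\gamma F$, which is monotone and $c$-Lipschitz with $c=\gamma L$, and
\[
m(\vu,\vu')=\ip{G(\vu)-G(\vu')}{\vu-\vu'}\ge0.
\]
For a family $\vg_0,\dots,\vg_{k-1}$ with mean $\bar\vg$, let
\[
\sd(\vg)^2=\frac1k\sum_{j<k}\|\vg_j-\bar\vg\|^2=\frac1{k^2}\sum_{l<j<k}\|\vg_l-\vg_j\|^2.
\]
The indices $\pm$ never enter a mean or $\sd$. In this notation,
\begin{equation}\label{eq:Rsd}
R(\vg)=k\big[\sd(\vg)^2-((1-\alpha)k-1)\|\bar\vg\|^2\big].
\end{equation}

\subsection{Proof of Proposition~\ref{prop:exp}}

Choose $0<\epsilon<\min\{1,c/4\}$ so that $\rho:=(1-\epsilon)^{k-2}((1-\epsilon)^2+c^2/4)>1$. Fix $\vu_0\ne0$ and put $\vu_j=(1-\epsilon)^j\vu_0$. Take a smooth $\chi\colon\R^2\to[0,1]$ that equals $1$ near $0$ and satisfies $\|\vz\|\,\|\nabla\chi(\vz)\|\le\epsilon/c$. Require its support to lie in a ball about $0$ whose radius is less than half the least distance among $0,\vu_0,\dots,\vu_k$. A slowly varying function of $\log\|\vz\|$ has these properties. With $\vJ$ the rotation by $\pi/2$, define
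\[
G(\vz)=\epsilon\vz+\frac c2\sum_{j=0}^1(-1)^j\chi(\vz-\vu_j)\,\vJ(\vz-\vu_j).
\]
Its Jacobian is $\epsilon\vI$, plus a skew matrix of norm at most $c/2$, plus a matrix of norm at most $\epsilon/2$. So $G$ is strongly monotone and $c$-Lipschitz, and $G(0)=0$. GD from $\vu_0$ visits $\vu_1,\dots,\vu_k$. The Jacobian of $G$ is $\epsilon\vI+\frac c2\vJ$ at $\vu_0$, $\epsilon\vI-\frac c2\vJ$ at $\vu_1$, and $\epsilon\vI$ at the later points. By the chain rule, the LA map has Jacobian $(1-\alpha+\alpha\rho)\vI$ at $\vu_0$, whose norm exceeds $1$. \qed

\subsection{Proof of Lemma~\ref{lem:W}}

Write $X_j(\vg)=-j\bar\vg-Y_j$, where $Y_j=\sum_{l<j}(\vg_l-\bar\vg)$, so that $Y_k=Y_0$. For $1\le n<k$, the $n$th discrete Fourier coefficient of $\vg$ is $e^{2\pi\ii n/k}-1$ times that of $Y$. This factor has modulus $2\sin(\pi n/k)$. The sequence $0,\dots,k-1$ has variance $(k^2-1)/12$. Parseval's identity and the triangle inequality therefore give
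\begin{equation}\label{eq:wirt}
\sd(X(\vg))\le\sqrt{\frac{k^2-1}{12}}\,\|\bar\vg\|+\frac{\sd(\vg)}{2\sin(\pi/k)}.
\end{equation}
If $k\ge4$ and the coefficients with $n=1$ and $n=k-1$ vanish, then $\sin(\pi/k)$ can be replaced by $\sin(2\pi/k)$. We will use this in the next proof.

Take $\beta=0$ and $\lambda=1/(2c)$. Suppose that $\df(\vg)=0$ and $R(\vg)\ge0$. By \eqref{eq:Rsd}, $\|\bar\vg\|\le\sd(\vg)/\sqrt{(1-\alpha)k-1}$. Summing the squared Lipschitz inequalities over pairs and using \eqref{eq:wirt}, we get
\[
\sd(\vg)\le c\,\sd(X(\vg))\le\frac{c}{\GW}\sd(\vg).
\]
Hence $\sd(\vg)=0$ and $\bar\vg=0$, so $\vg_j=0$ for all $j<k$. The pairs $\{0,\pm\}$ now give $\|\vg_\pm\|\le\frac12\|\vg_\pm\|$. Thus $\vg=0$, and $c$ is certified.

The same argument gives $R(\vg)<0$ for the gradients $\vg_j=\ii c(1-\ii c)^j$ of a bilinear mode. For these gradients, \eqref{eq:energy} with $\vd=1$ reads
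\begin{equation}\label{eq:muR}
|\mu_k(c;\alpha)|^2=1+\alpha R(\vg).
\end{equation}
So $|\mu_k(c;\alpha)|<1$ for $0<c<\GW$, and $\GW\le\GS$. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}

Consider any sequence of pairs $(k,\alpha)$ with $\alpha^2(1-\alpha)k\to\infty$. It suffices to prove the conclusion for all but finitely many of its terms. All asymptotic notation refers to this sequence and is uniform in the indices and in the pattern. Put
\[
a=\sqrt{(1-\alpha)k}\to\infty,\qquad \tau=(\alpha a)^{-1/2}\to0 .
\]
In this proof $c$ denotes $\GS$ itself, and we will certify every $c'<c$. Set
\begin{gather*}
\lambda=\frac1{2c},\qquad \zeta=1-\ii c,\qquad r=|\zeta|,\qquad w=\zeta^k,\qquad \mu=1-\alpha+\alpha w,\\
\nu=\mu\bar\zeta^{\,k-1},\qquad s=\frac1k\sum_{l<k}r^{2l},\qquad e_l=e^{-2\pi\ii l/k}.
\end{gather*}

\paragraph{Step 1: the critical mode.}
For $k\ge5$, the number $(1-\ii\tan(2\pi/k))^k$ is real and exceeds $1$. Hence $\GW\le c<\tan(2\pi/k)$. Since $k\GW\to2\pi$, we get $kc\to2\pi$, and $k\arctan c\to2\pi$ from below. Consequently
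\[
r^{2k}=1+kc^2+O(c^2),\quad s=1+O(1/k),\quad \zeta^l=e_l+o(1),\quad w\to1,\quad \mu\to1,\quad \Im w>0 .
\]
Let $\sigma=1-w$. The equality $|\mu|=|1-\alpha\sigma|=1$ and \eqref{eq:mu} give
\[
2\Re\sigma=\alpha|\sigma|^2,\qquad (1-\alpha)|\sigma|^2=r^{2k}-1=skc^2 .
\]
Thus $\Re\sigma=o(|\sigma|)$ and $(1-\alpha)\Im\sigma=-ac(1+o(1))$. Also $\mu(\bar w-1)=\mu(\bar\mu-1)/\alpha=\sigma$, so $r^2\nu=\mu\bar w\zeta=(1+(1-\alpha)\sigma)(1-\ii c)$. This yields
\[
r^2\Re\nu=1+\tfrac\alpha2(r^{2k}-1)+c(1-\alpha)\Im\sigma=1+O(1/k),\qquad \Im\nu=-ac(1+o(1)).
\]
Bernoulli's inequality gives $r^2s\ge1+kc^2/2$. Since $\Im\sigma<0$, it follows that $r^2(s-\Re\nu)\ge\frac{c^2}2(a^2-O(1))>0$. Define
\[
\Lambda=\frac{s}{\Re\nu},\qquad b=\frac{\Lambda-1}{\alpha c^2},\qquad \beta=\frac54b .
\]
Then $0<\Lambda-1=O(1/k)$. Hence, eventually,
\begin{equation}\label{eq:beta}
0<\alpha\beta c^2\le1,\qquad \frac{\beta}{ak}=O\Big(\frac1{\alpha a}\Big)=O(\tau^2).
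\end{equation}

\paragraph{Step 2: the kernel equations.}
For real symmetric weights $K_{ij}$, set to zero outside $E$, consider the quadratic form on $\R^I$
\[
Q(g)=-\Psi(g)+\sum_{\{i,j\}\in E}K_{ij}\big[(g_i-g_j)^2-c^2(X_i(g)-X_j(g))^2\big].
\]
We will choose positive weights that make $Q$ positive semidefinite. Define
\[
\xi_l=\zeta^l\quad(0\le l<k),\qquad \xi_-=\frac1{1+\ii/2},\qquad \xi_+=\mu\xi_-,\qquad \hat g_i=\ii c\,\xi_i .
\]
Extending $S$ and $X_i$ linearly to $\mathbb C^I$, we have $S(\hat g)=\sigma$ and $X_i(\hat g)=\xi_i-1$ for all $i\in I$. Call $\varphi_i=\sum_jK_{ij}(\xi_i-\xi_j)$ the \emph{forces} of $K$. Differentiating $Q$ shows that its matrix annihilates $\hat g$ exactly when
\begin{align}
(1-\alpha)\sigma-\ii c\zeta^l+\ii c\varphi_l+c^2\sum_{j=l+1}^{k-1}\varphi_j+\alpha c^2\varphi_+&=0\qquad(0\le l<k),\label{eq:ker1}\\
(1-\ii/2)\varphi_\pm&=\pm\beta\xi_\pm .\label{eq:ker2}
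\end{align}
These equations are solved by
\begin{equation}\label{eq:forces}
\varphi_l=\frac\ii c\big(\Lambda\mu\bar\zeta^{\,k-1-l}-\zeta^l\big),\qquad \varphi_-=-b,\qquad \varphi_+=b\mu .
\end{equation}
Indeed, \eqref{eq:ker2} holds because $\xi_-=\frac45(1-\ii/2)$. Summing geometric series gives
\begin{equation}\label{eq:tail}
c^2\sum_{j=l+1}^{k-1}\varphi_j=\Lambda\mu(\bar\zeta^{\,k-1-l}-1)-\zeta^{l+1}+w\qquad(-1\le l<k).
\end{equation}
So the left side of \eqref{eq:ker1} equals $(1-\alpha)\sigma+w-\Lambda\mu+(\Lambda-1)\mu=0$. From now on $\varphi$ denotes the family \eqref{eq:forces}.

Call a family of forces \emph{balanced} if $\sum_i\varphi_i=0$ and $\Im\sum_i\bar\xi_i\varphi_i=0$. The forces of any real symmetric $K$ are balanced, since then $\sum_i\bar\xi_i\varphi_i=\sum_{\{i,j\}}K_{ij}|\xi_i-\xi_j|^2$. The family \eqref{eq:forces} is balanced too. First, \eqref{eq:tail} with $l=-1$ gives
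\[
\sum_{l<k}\varphi_l=(\Lambda-1)\sigma/c^2=b(1-\mu)=-\varphi_--\varphi_+ .
\]
Second, $\bar\xi_-\varphi_-+\bar\xi_+\varphi_+=0$, and $\sum_{l<k}\bar\xi_l\varphi_l=\frac{\ii k}c(\Lambda\nu-s)$ is real by the choice of $\Lambda$. Finally, Step 1 gives
\begin{equation}\label{eq:asym}
\varphi_l=\Big[-\frac{\Lambda\,\Im\nu}{c}\,r^{-2l}+\frac\ii c\,(sr^{-2l}-1)\Big]\zeta^l=a\,(e_l+o(1)),
\end{equation}
because the second term in the bracket is $O(1)$.

\paragraph{Step 3: positive weights with these forces.}
We begin with the indices $\pm$. The point $\xi_-$ is a fixed point of the open unit disk. Its Poisson weights $\omega_l=(1-|\xi_-|^2)/|\xi_--e_l|^2$ lie between two positive absolute constants. As Riemann sums of Poisson integrals, $\frac1k\sum_l\omega_l\to1$ and $\frac1k\sum_l\omega_le_l\to\xi_-$. Since $\xi_+\to\xi_-$, we obtain $\frac1k\sum_l\omega_l(\xi_\pm-\xi_l)=o(1)$.

The real-linear maps $u\mapsto\frac1k\sum_l\Re(\bar ue_l)(\xi_\pm-\xi_l)$ on $\mathbb C$ converge to $u\mapsto-u/2$. Also $\varphi_\pm/(ak\tau)=O(\tau)$ by \eqref{eq:beta}. We can therefore choose $u_\pm=o(1)$ such that the positive, bounded weights $\omega_{\pm,l}=\omega_l+\Re(\bar u_\pm e_l)$ satisfy
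\[
a\tau\sum_{l<k}\omega_{\pm,l}(\xi_\pm-\xi_l)=\varphi_\pm .
\]
Let $K^0_{\pm,l}=a\tau\omega_{\pm,l}$, and $K^0_{lj}=a/k$ for distinct $l,j<k$. The forces $\varphi^0$ of $K^0$ satisfy $\varphi^0_\pm=\varphi_\pm$ and $\varphi^0_l=a(e_l+o(1))$. By \eqref{eq:asym}, the residuals $\rho_l=(\varphi_l-\varphi_l^0)/a$ are $o(1)$. Both families are balanced, so $\sum_l\rho_l=0$ and $\Im\sum_l\bar\xi_l\rho_l=0$.

Now regard complex numbers as columns in $\R^2$. Put
\[
y_l=\xi_l-\frac1k\sum_{j<k}\xi_j,\qquad \Sigma=\frac1k\sum_{l<k}y_ly_l^\top,\qquad \vB=\frac1k\sum_{l<k}\rho_ly_l^\top .
\]
Then $\Sigma\to\vI/2$, and the two identities for $\rho$ make $\vB$ symmetric. Define
\[
\kappa_{lj}=y_l^\top\Sigma^{-1}\vB\Sigma^{-1}y_j-\rho_l^\top\Sigma^{-1}y_j-\rho_j^\top\Sigma^{-1}y_l .
\]
These numbers are symmetric in $l,j$ and are $o(1)$. They satisfy $\sum_j\kappa_{lj}=0$ and
\[
\frac1k\sum_j\kappa_{lj}y_j=\vB^\top\Sigma^{-1}y_l-\rho_l-\vB^\top\Sigma^{-1}y_l=-\rho_l .
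\]
Hence $\frac1k\sum_j\kappa_{lj}(\xi_l-\xi_j)=\rho_l$. The weights
\[
K_{lj}=\frac ak(1+\kappa_{lj}),\qquad K_{\pm,l}=a\tau\omega_{\pm,l}
\]
are eventually positive, and their forces are exactly \eqref{eq:forces}. Thus $\Re\hat g$ and $\Im\hat g$ lie in the kernel of $Q$. They are linearly independent, because $\hat g_0=\ii c$ and $\hat g_1=c^2+\ii c$.

\paragraph{Step 4: positivity on a complement.}
The subspace $U=\{g\in\R^I:\sum_{l<k}g_le_l=0\}$ has codimension two. For $g\in U$, let $N^2=\frac1k\sum_{l<k}g_l^2=\bar g^2+\sd(g)^2$, where $\bar g$ is the mean. Since $kc=O(1)$, both $cX_l(g)$ and $cS(g)$ are $O(N)$. We bound the three parts of $Q(g)/(ak)$.

By \eqref{eq:beta},
\[
-\frac{\Psi(g)}{ak}\ge a\bar g^2-\frac{N^2}a-O(\tau^2)(g_-^2+g_+^2).
\]

The pairs $l<j<k$ contribute $\sd(g)^2-c^2\sd(X(g))^2+o(N^2)$. On $U$, the improved form of \eqref{eq:wirt} gives $c\,\sd(X(g))\le2|\bar g|+(\frac12+o(1))\sd(g)$. So this contribution is at least $\frac12\sd(g)^2-8\bar g^2-o(N^2)$.

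For a pair $\{\pm,l\}$, the bracket in $Q$ is
\[
(g_\pm-g_l)^2-\big(\tfrac12g_\pm+O(N)\big)^2\ge\tfrac12g_\pm^2-O(g_l^2+N^2).
\]
These pairs contribute at least $\tau(\frac12-o(1))(g_-^2+g_+^2)-O(\tau N^2)$. Adding the three bounds,
\[
\frac{Q(g)}{ak}\ge(a-8-o(1))\,\bar g^2+\big(\tfrac12-o(1)\big)\sd(g)^2+\tau\big(\tfrac12-o(1)\big)(g_-^2+g_+^2).
\]
So $Q$ is eventually positive definite on $U$. Then $U$ meets the kernel only in $0$, which gives $\R^I=U\oplus\operatorname{span}(\Re\hat g,\Im\hat g)$. Therefore $Q\ge0$ on $\R^I$.

\paragraph{Step 5: conclusion.}
Let $0<c'<c$, and let $\vg$ be a pattern with zero defect at level $c'$. Applying $Q\ge0$ to each coordinate of $\vg$ gives
\[
\Psi(\vg)\le-(c^2-c'^2)\sum_{\{i,j\}\in E}K_{ij}\|X_i(\vg)-X_j(\vg)\|^2 .
\]
If the sum vanishes, then every $X_i(\vg)$ equals $X_0(\vg)=0$. In that case $\vg_0=-X_1(\vg)=0$, and zero defect forces $\vg_i=\vg_0$ for all $i$. So $\Psi(\vg)<0$ unless $\vg=0$. Since $\lambda\le1/(2c')$ and $\alpha\beta c'^2\le1$, the number $c'$ is certified. \qed

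\subsection{Two Auxiliary Lemmas}

For the rest of this appendix $c=\gamma L$ is certified, as Lemmas~\ref{lem:W} and~\ref{lem:exact} guarantee under (A) or (B). Fix $\lambda$ and $\beta$ accordingly, as functions of $(k,\alpha,c)$.

\begin{lemma}\label{lem:robust}
There are $\delta,C_1>0$, depending only on $(k,\alpha,c)$, such that every pattern satisfies $\Psi(\vg)\le-\delta\|\vg\|^2+C_1\df(\vg)^2$.
\end{lemma}

\begin{proof}
A pattern spans at most $k+2$ dimensions, and the inequality is homogeneous. So it suffices to consider the compact set of patterns in $\R^{k+2}$ with $\|\vg\|=1$. On its closed subset $\{\df=0\}$ we have $\Psi\le-2\delta$ for some $\delta>0$. On the closed subset $\{\Psi\ge-\delta\}$, the defect is therefore bounded away from zero, while $\Psi$ is bounded. A large $C_1$ gives the claim there, and elsewhere it is immediate.
\end{proof}

\begin{lemma}\label{lem:affine}
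For points $\vu_i$ and convex weights $\pi_i$,
\[
\Big\|G\Big(\sum_i\pi_i\vu_i\Big)-\sum_i\pi_iG(\vu_i)\Big\|^2\le4c\sum_{i<j}\pi_i\pi_j\,m(\vu_i,\vu_j).
\]
\end{lemma}

\begin{proof}
Let $\bar\vu=\sum_i\pi_i\vu_i$, $\bar\vv=\sum_i\pi_iG(\vu_i)$ and $\ve=G(\bar\vu)-\bar\vv$. Let $\epsilon$ be the sum on the right. For every $\vu$,
\[
0\le\sum_i\pi_i\,m(\vu,\vu_i)=\ip{G(\vu)-\bar\vv}{\vu-\bar\vu}+\epsilon .
\]
At $\vu=\bar\vu-\ve/(2c)$, the Lipschitz condition bounds the inner product by $-\|\ve\|^2/(4c)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Since $\lambda c\le\frac12$, the contraction principle gives a unique $\vr_t$ with $\vr_t=G(\vz_t-\lambda\vr_t)$. Monotonicity gives $\ip{G(\vz_t)-\vr_t}{\vr_t}\ge0$, so $\|\vr_t\|\le\|G(\vz_t)\|\le c\|\vz_t-\vz^\star\|$.

Define the pattern $\vg_t$ by $\vg_{t,j}=G(\vz_{t,j})$, $\vg_{t,-}=\vr_t$ and $\vg_{t,+}=\vr_{t+1}$. Then $\vg_{t,i}=G(\vz_t+X_i(\vg_t))$ for all $i\in I$, so its defect is zero. Let $W_t(\vu)=\|\vz_t-\vu\|^2+\alpha\beta\|\vr_t\|^2$. By \eqref{eq:energy} and Lemma~\ref{lem:robust},
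\begin{equation}\label{eq:lyap}
W_{t+1}(\vu)\le W_t(\vu)-2\alpha\sum_{j<k}\ip{G(\vz_{t,j})}{\vz_{t,j}-\vu}-\alpha\delta\|G(\vz_t)\|^2 .
\end{equation}
Because $\alpha\beta c^2\le1$, we also have $W_0(\vu)\le\|\vz_0-\vu\|^2+\|\vz_0-\vz^\star\|^2$.

If $\vu$ is a zero of $F$, the inner products in \eqref{eq:lyap} are nonnegative. So $W_t(\vu)$ is nonincreasing, $(\vz_t)$ is bounded, and
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\|G(\vz_t)\|^2\le\frac{2\|\vz_0-\vz^\star\|^2}{\alpha\delta}.
\end{equation}
Hence $\vr_t\to0$, and any cluster point $\vu$ of $(\vz_t)$ is a zero. For this $\vu$, the nonincreasing sequence $W_t(\vu)$ has a subsequence tending to $0$. Thus $\vz_t\to\vu$.

Monotonicity, or convexity--concavity and Jensen's inequality for the primal--dual gap, gives
\[
\mathcal G_{\mathcal B}(\bar\vz_T)\le\max_{\vu\in\mathcal B}\frac1{kT}\sum_{t<T}\sum_{j<k}\ip{F(\vz_{t,j})}{\vz_{t,j}-\vu}.
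\]
By \eqref{eq:lyap}, the right side is at most $\max_{\vu\in\mathcal B}W_0(\vu)/(2\alpha k\gamma T)$. Since $\vz^\star\in\mathcal B$, the stated bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:last}}\label{app:last}

Put
\[
\eta=\alpha k,\qquad \theta=\frac{k-1}2,\qquad n=\Big\lceil\frac{\max\{2,\,256\,cC_1\}}\alpha\Big\rceil,\qquad \kappa=1-\frac1{\alpha n},\qquad \varrho=\|G(\vz_0)\| .
\]
Then $\eta<2\theta$ and $\kappa\ge\frac12$. In this proof, the constants in $O(\cdot)$ depend only on $(k,\alpha,c)$. In particular they may depend on $n$.

\paragraph{Step 1: the reference trajectory.}
For a continuous monotone $G$ on $\R^d$, the map $\vI+\theta G$ is a bijection \citep{minty}. Set $\vp_{-n}=\vz_0+\theta G(\vz_0)$, and for $t\ge-n$ define
\[
\vq_t=(\vI+\theta G)^{-1}(\vp_t),\qquad \vv_t=G(\vq_t),\qquad \vp_{t+1}=\vp_t-\eta\vv_t .
\]
Thus $\vq_t=\vp_t-\theta\vv_t$ and $\vq_{-n}=\vz_0$. The inequality $m(\vq_{t+1},\vq_t)\ge0$ reads $-\eta\ip{\vv_{t+1}-\vv_t}{\vv_t}\ge\theta\|\vv_{t+1}-\vv_t\|^2$. Hence
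\[
\|\vv_t\|^2-\|\vv_{t+1}\|^2\ge(2\theta/\eta-1)\,\|\vv_{t+1}-\vv_t\|^2 .
\]
So $\|\vv_t\|$ is nonincreasing and at most $\varrho$. For $t\ge0$ let $\Delta_t=\|\vv_{t-n}\|^2-\|\vv_{t+n}\|^2$. Then $\sum_{t\ge0}\Delta_t\le2n\varrho^2$, and for $|i|\le n$,
\begin{equation}\label{eq:ref}
\begin{gathered}
\vv_{t+i}-\vv_t=O(\sqrt{\Delta_t}),\qquad \ip{\vv_{t+i}-\vv_t}{\vv_t}=O(\Delta_t),\\
\vq_{t+i}=\vp_t-(\theta+i\eta)\vv_t+O(\sqrt{\Delta_t}).
\end{gathered}
\end{equation}
The first estimate follows from the preceding display. The second follows from $2\ip{\vv'-\vv}{\vv}=\|\vv'\|^2-\|\vv\|^2-\|\vv'-\vv\|^2$. The third follows from the first and the recursion for $\vp_t$. Together they give $m(\vq_{t+n},\vq_{t-n})=O(\Delta_t)$.

\paragraph{Step 2: the difference pattern.}
For $t\ge0$ let $\vd_t=\vz_t-\vp_t$, and define the $c$-Lipschitz map
\[
H_t(\vd)=\kappa^{-1}\big(G(\vp_t+\kappa\vd)-\vv_t\big).
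\]
Let $\vb_t$ be the unique solution of $\vb_t=H_t(\vd_t-\lambda\vb_t)$. Define the pattern $\vh_t$ by
\[
\vh_{t,j}=G(\vz_{t,j})-\vv_t\quad(j<k),\qquad \vh_{t,-}=\vb_t,\qquad \vh_{t,+}=\vb_{t+1},
\]
and write $\vd_{t,i}=\vd_t+X_i(\vh_t)$. The definitions give
\begin{equation}\label{eq:diff}
\begin{gathered}
\vz_{t,j}=\vp_t-j\vv_t+\vd_{t,j},\qquad \vd_{t+1}=\vd_t-\alpha S(\vh_t),\\
\vh_{t,-}=H_t(\vd_{t,-}),\qquad \vh_{t,+}=H_{t+1}(\vd_{t,+}).
\end{gathered}
\end{equation}

\paragraph{Step 3: the energy balance.}
Let $\omega_j^\pm=\frac12\pm\frac{j-\theta}{2n\eta}$. Since $n\eta\ge2k$, these weights are at least $\frac14$. They satisfy
\begin{equation}\label{eq:omega}
\sum_\pm\omega_j^\pm=1,\qquad \sum_\pm\omega_j^\pm(\theta\pm n\eta-j)=0,\qquad \sum_{j<k}\omega_j^\pm=\frac k2 .
\end{equation}
Define
\[
M_t=\sum_{j<k}\sum_\pm\omega_j^\pm\,m(\vz_{t,j},\vq_{t\pm n})\ge0,\qquad \mathcal E_t=\Delta_t+\sqrt{\Delta_t}\,\|\vh_t\| .
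\]
With $\ve^\pm=\vv_{t\pm n}-\vv_t$, equations \eqref{eq:ref} and \eqref{eq:diff} give
\begin{align*}
m(\vz_{t,j},\vq_{t\pm n})&=\big\langle\vh_{t,j}-\ve^\pm,\ \vd_{t,j}+(\theta\pm n\eta-j)\vv_t+O(\sqrt{\Delta_t})\big\rangle\\
&=\ip{\vh_{t,j}}{\vd_{t,j}}+(\theta\pm n\eta-j)\ip{\vh_{t,j}}{\vv_t}-\ip{\ve^\pm}{\vd_t}+O(\mathcal E_t).
\end{align*}
Here we used $\vd_{t,j}-\vd_t=O(\|\vh_t\|)$. By \eqref{eq:omega}, the terms containing $\ip{\vh_{t,j}}{\vv_t}$ cancel in $M_t$, and
\[
M_t=\sum_{j<k}\ip{\vh_{t,j}}{\vd_{t,j}}-\frac k2\ip{\vv_{t+n}-2\vv_t+\vv_{t-n}}{\vd_t}+O(\mathcal E_t).
\]
The second difference here equals $\vP_{t+1}-\vP_t$, where $\vP_t=\sum_{i=0}^{n-1}(\vv_{t+i}-\vv_{t+i-n})$. Since $\vP_{t+1}=O(\sqrt{\Delta_t})$, we have $\ip{\vP_{t+1}}{\vd_t}=\ip{\vP_{t+1}}{\vd_{t+1}}+O(\mathcal E_t)$. Set
\[
V_t=\|\vd_t\|^2+\eta\ip{\vP_t}{\vd_t}+\alpha\beta\|\vb_t\|^2 .
\]
Applying \eqref{eq:energy} to $\vd_t$ and $\vh_t$ now yields
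\begin{equation}\label{eq:V}
V_{t+1}-V_t=-2\alpha M_t+\alpha\Psi(\vh_t)+O(\mathcal E_t).
\end{equation}

\paragraph{Step 4: the defect.}
Fix $j<k$ and $\iota\in\{0,1\}$. Choose $\pi_\pm\ge0$ with
\[
\pi_++\pi_-=1-\kappa,\qquad \kappa j+\sum_\pm\pi_\pm(\theta\pm n\eta)=\iota\eta .
\]
This is possible: $(\pi_+-\pi_-)n\eta$ can take any value in $[-k,k]$, and both $\iota\eta$ and $\kappa j+(1-\kappa)\theta$ lie in $[0,k]$. By \eqref{eq:ref} and \eqref{eq:diff},
\begin{align*}
\bar\vu&:=\kappa\vz_{t,j}+\sum_\pm\pi_\pm\vq_{t\pm n}=\vp_{t+\iota}+\kappa\vd_{t,j}+O(\sqrt{\Delta_t}),\\
\bar\vv&:=\kappa G(\vz_{t,j})+\sum_\pm\pi_\pm\vv_{t\pm n}=\vv_{t+\iota}+\kappa\vh_{t,j}+O(\sqrt{\Delta_t}).
\end{align*}
We have $\pi_\pm\le1/(\alpha n)$ and $\sum_\pm m(\vz_{t,j},\vq_{t\pm n})\le4M_t$. So Lemma~\ref{lem:affine} gives
\[
\|G(\bar\vu)-\bar\vv\|^2\le\frac{16c}{\alpha n}M_t+O(\Delta_t).
\]
Since $G$ is Lipschitz and $\kappa\ge\frac12$, it follows that
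\[
\|H_{t+\iota}(\vd_{t,j})-\vh_{t,j}\|^2\le\frac{128c}{\alpha n}M_t+O(\Delta_t).
\]
Now use the Lipschitz property of $H_{t+1}$ for the pairs $\{+,j\}$, and that of $H_t$ for all other pairs in $E$. By \eqref{eq:diff}, each pair incurs at most two errors of the size just bounded. Therefore
\begin{equation}\label{eq:def}
\df(\vh_t)^2\le\frac{512c}{\alpha n}M_t+O(\Delta_t).
\end{equation}

\paragraph{Step 5: conclusion.}
Combine \eqref{eq:V}, \eqref{eq:def} and Lemma~\ref{lem:robust}. The coefficient of $M_t$ is $-2\alpha+512cC_1/n\le0$. By Young's inequality,
\[
V_{t+1}-V_t\le-\alpha\delta\|\vh_t\|^2+O(\mathcal E_t)\le-\tfrac12\alpha\delta\|\vh_t\|^2+O(\Delta_t).
\]
We have $\|\vd_0\|\le(\theta+n\eta)\varrho$, and $\|\vP_t\|\le2n\varrho$ for all $t$. Also $\|\vb_0\|\le2\|H_0(\vd_0)\|\le4(2\varrho+c\|\vd_0\|)$. So $V_0=O(\varrho^2)$. Summing over $t$ gives, for every $T$,
\[
\|\vd_T\|^2-2n\eta\varrho\|\vd_T\|+\tfrac12\alpha\delta\sum_{t<T}\|\vh_t\|^2\le O(\varrho^2).
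\]
Hence
\begin{equation}\label{eq:track}
\sup_t\|\vd_t\|=O(\varrho),\qquad \sum_{t\ge0}\|\vh_t\|^2=O(\varrho^2).
\end{equation}

(i) The sequences $\vp_t$ and $\tilde\vp_t$ iterate the same map $\vp\mapsto\vp-\eta\vv$, where $\vv=G(\vp-\theta\vv)$. Monotonicity gives $\ip{\vv-\vv'}{\vp-\vp'}\ge\theta\|\vv-\vv'\|^2$. As $\eta<2\theta$, the map is nonexpansive. So $\|\vz_t-\tilde\vp_t\|\le\|\vd_t\|+\|\vd_0\|=O(\varrho)$.

(ii) We have $\|G(\vz_t)\|\le\|\vv_t\|+c\|\vd_t+\theta\vv_t\|=O(\varrho)$. This is the claim for $s=0$. The general case follows by starting LA at $\vz_s$.

(iii) By (ii) and \eqref{eq:sum},
\[
(T+1)\|G(\vz_T)\|^2\le O(1)\sum_{s\le T}\|G(\vz_s)\|^2=O(\|\vz_0-\vz^\star\|^2).
\]
Since $F=(L/c)G$, this is the stated bound. Summing only over $T/2\le s\le T$ gives a tail of a convergent series, and hence the $o(1/\sqrt T)$ statement. \qed

\paragraph{Averaging the anchors.}
Let $\epsilon_t=\max_{j<k}\|G(\vz_{t,j})-G(\vz_t)\|$. Starting LA at $\vz_T$, \eqref{eq:track} and (iii) give $\sum_{t\ge T}\epsilon_t^2=O(\|\vz_0-\vz^\star\|^2/T)$. By Cauchy--Schwarz, $\sum_{T\le t<2T}\epsilon_t=O(\|\vz_0-\vz^\star\|)$. Moreover,
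\[
\vz_{t,j}=\vz_t+\frac j\eta(\vz_{t+1}-\vz_t)+O(\epsilon_t),
\]
and the middle term telescopes. So, over $T\le t<2T$, the average of the anchors and the average of the base iterates differ by $O(\|\vz_0-\vz^\star\|/T)$. The gap is a finite convex function, hence Lipschitz on bounded sets. Theorem~\ref{thm:conv}, started at $\vz_T$, then shows that $\frac1T\sum_{T\le t<2T}\vz_t$ has gap at most a constant, independent of $T$, times $1/T$.

\section{Missing Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) If $\gamma L\ge\GS$, take $\gamma F(z)=\ii\,\GS z$. Then $|z_t|$ is constant. If $\gamma L\ge2\sin(\pi/k)$, take $\gamma F(z)=(1-e^{2\pi\ii/k})z$. The coefficient has positive real part and modulus $2\sin(\pi/k)$. GD has period $k$, so $z_{t+1}=z_t$. In both cases $F\in\mathcal M_L$, its only zero is $0$, and LA does not approach it from any $z_0\ne0$. The equivalence follows from Theorem~\ref{thm:conv}.

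(ii) The lower bound is Theorem~\ref{thm:conv}. The limit follows from $\GC\le2\pi/k$ and $k\GW\to2\pi$.

For the factor $7$, write \eqref{eq:GW} as $1/\GW=1/\Gamma_1+1/\Gamma_2$, with $\Gamma_1=2\sin(\pi/k)$. If $\Gamma_1\le6\Gamma_2$, then $\GC\le\Gamma_1\le7\GW$. Otherwise put $c=\frac32\Gamma_2$, so that $c<\Gamma_1/4$ and $c\le7\GW$. Let $\zeta=1-\ii c$ and $r=|\zeta|$. Then $r^{2k}\le e^{kc^2}\le e^{\pi/4}<9/4$. For $0<n<k$, the identity $1-\zeta^k=(1-\zeta^n)+\zeta^n(1-\zeta^{k-n})$ and Cauchy--Schwarz give
\[
\frac{n(k-n)}k\,|1-\zeta^k|^2\le r^{2k}\big[(k-n)|1-\zeta^n|^2+n|1-\zeta^{k-n}|^2\big].
\]
Sum this over $n$, using $\sum_n n(k-n)/k=(k^2-1)/6$. The gradients $\vg_j=\ii c\zeta^j$ have mean $\bar\vg=(1-\zeta^k)/k$, so
\[
\sd(\vg)^2\ge\frac{c^2}{k^2}\sum_{n=1}^{k-1}(k-n)|1-\zeta^n|^2\ge\frac{c^2}{r^{2k}}\cdot\frac{k^2-1}{12}\,|\bar\vg|^2>((1-\alpha)k-1)\,|\bar\vg|^2 .
\]
By \eqref{eq:Rsd} and \eqref{eq:muR}, $|\mu_k(c;\alpha)|>1$. Hence $\GC\le\GS\le c\le7\GW$.

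(iii) Take $F(z)=\ii Lz/\sqrt T$. Then $w=(1-\ii\gamma L/\sqrt T)^k$ satisfies $|w|\ge1$ and $|1-w|^2\le A/T$, where $A$ depends only on $k$ and $\gamma L$. By \eqref{eq:mu}, the LA multiplier has squared modulus at least $1-A/T$. For $T\ge2A$ this gives $|z_T|\ge e^{-A}|z_0|$, and so $|F(z_T)|\ge e^{-A}L|z_0|/\sqrt T$.
\end{proof}

\end{document}
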